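\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rownorm}{\operatorname{rownorm}}
\newcommand{\cN}{\mathcal N}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm i}

\title{Causal Optimal-Transport Attention:\\
A Stability Threshold at $\rho=1/\sqrt2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal optimal-transport (OT) attention is computed by a Sinkhorn iteration in which each
row is balanced against earlier rows that have not yet converged. We ask whether this
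iteration can amplify its own errors. The answer changes at balancing strength
$\rho=1/\sqrt2$. Below it, small errors decay uniformly over all scores and context lengths,
and the sharp rate is $\sqrt2\,\rho$. Above it, arbitrarily small errors can grow to
constant size. Amplification affects few rows: for every $\rho<1$, each step contracts the
total relative entropy to the fixed point by the factor $\rho$. For scores bounded by $B$,
this gives accuracy $\eta$ in every row after $O(1+B+\log(1/\eta))$ iterations from softmax,
at any length. Above the threshold, the linear dependence on $B$ is necessary. A different
prefix-sum iteration has the same fixed point and needs a number of steps logarithmic in $B$
for every $\rho<1$.
\end{abstract}

\section{Introduction}

Sinkhorn attention alternates row and column normalizations of an attention
matrix~\cite{sander}. In its unbalanced form, the column step is damped by an exponent
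$\rho<1$. One iteration then contracts the logarithmic scalings by the factor $\rho$ in the
maximum norm, whatever the scores and the size of the matrix~\cite{chizat}. An accurate
iterate therefore stays accurate.

A language model cannot use full column sums, since they involve future queries.
Lian~\cite{lian} replaces them by sums over the rows seen so far and studies the positional
prior of the resulting fixed point. That work proves convergence at each fixed length, by
induction over the rows, and lists the absence of an iteration bound uniform in length among
its limitations.

The induction lets the earlier rows converge before it treats the next one. The algorithm
updates all rows at once, so every row is driven by the current errors of its predecessors.
This raises a question with no counterpart for full column sums:
\emph{can further iterations undo the accuracy already reached?}
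We show that the answer depends on $\rho$, and we find the exact threshold.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Stability threshold.} The iteration is locally stable, uniformly over scores
and lengths, if and only if $\rho<1/\sqrt2$. The sharp rate is $\sqrt2\,\rho$
(Theorem~\ref{thm:threshold}).
\item \textbf{Entropy contraction.} For every $\rho<1$ and from any start, the relative
entropy to the fixed point, summed over the rows, contracts by $\rho$ at each step
(Theorem~\ref{thm:entropy}).
\item \textbf{Iteration counts.} For scores bounded by $B$ at length $n$, a fixed accuracy
in every row takes $O(1+\min\{B,\log n\})$ iterations from softmax
(Theorem~\ref{thm:upper}). This supplies the bound missing in~\cite{lian}. The order is
optimal for $\rho>1/\sqrt2$ (Theorem~\ref{thm:lower}).
\item \textbf{A contracting iteration.} Changing the quantity accumulated along the columns
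keeps the fixed point and gives a global contraction with factor $(1+\rho)/2$. Above the
threshold, the worst-case iteration count falls exponentially (Theorem~\ref{thm:repair}).
\end{enumerate}

\paragraph{Scope.}
We analyze one head in exact arithmetic, with arbitrary finite scores. The instability
results are worst-case statements and make no claim about trained models.

\section{Background: the prefix iteration and its error}
\label{sec:background}

\paragraph{The operator.}
Fix $\rho\in(0,1)$ and put $\gamma=\rho/(1-\rho)$. Arrays are indexed by
$1\le j\le t\le n$, and products, powers and logarithms of arrays act entrywise. A
\emph{kernel} is a positive array $K$, and its \emph{scores} are $\log K$. The iteration
of~\cite{lian} is
\begin{equation}
 P^{(k)}=\rownorm\bigl(Kv^{(k)}\bigr),\qquad
 M^{(k)}_{tj}=\sum_{i=j}^tP^{(k)}_{ij},\qquad
 v^{(k+1)}=\bigl(v^{(k)}/M^{(k)}\bigr)^\rho,
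 \label{eq:iter}
\end{equation}
where $\rownorm$ scales each row to have sum one. A \emph{start} is any positive array
$v^{(1)}$. The \emph{softmax start} is $v^{(1)}=1$. The fixed-point equation is
\begin{equation}
 P_{tj}=\lambda_tK_{tj}M_{tj}^{-\gamma},\qquad
 M_{tj}=\sum_{i=j}^tP_{ij},\qquad \sum_{j\le t}P_{tj}=1.
 \tag{FP}\label{eq:fp}
\end{equation}
We call $M$ the \emph{prefix mass}. It satisfies $\sum_jM_{tj}=t$.

\begin{lemma}[{\cite[Lemmas 2 and 3]{lian}}]
\label{lem:lian}
For every kernel, \eqref{eq:fp} has a unique solution, and $P^{(k)}\to P$ from the softmax
start. Moreover,
$\sum_{i=j}^t\lambda_iK_{ij}\le M_{tj}^{1+\gamma}\le(1+\gamma)\sum_{i=j}^t\lambda_iK_{ij}$.
\end{lemma}

Every positive row-stochastic array $P$ is the fixed point of some kernel, namely
$K=PM^\gamma$.

\paragraph{Errors.}
We use the entrywise logarithmic error and two errors of a row:
\[
 y^{(k)}=\log\frac{P^{(k)}}{P},\qquad
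 \Delta^{(k)}_t=\sum_j\bigl|P^{(k)}_{tj}-P_{tj}\bigr|,\qquad
 D^{(k)}_t=\sum_jP_{tj}\log\frac{P_{tj}}{P^{(k)}_{tj}}.
\]
The symbol $\|\cdot\|$ denotes the supremum norm and its operator norm. We have
$\Delta^{(k)}_t\le e^{\|y^{(k)}\|}-1$, and Pinsker's inequality gives
$(\Delta^{(k)}_t)^2\le2D^{(k)}_t$. For values of norm at most one, $\Delta^{(k)}_t$ bounds
the error of the attention output at position $t$.

\paragraph{Constants.}
For scores bounded in absolute value by $B$, put
\[
 R=1+\min\{B,\log n\}.
\]
Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $\rho$.

\section{The stability threshold}
\label{sec:threshold}

We write the dynamics of the error in terms of two averages (Section~\ref{sec:map}), state
the threshold (Section~\ref{sec:stab}), and give the two estimates that locate it
(Section~\ref{sec:root}). Proofs are in Appendix~\ref{app:threshold}.

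\subsection{The error map}
\label{sec:map}

The fixed point defines a row average, a prefix average and a normalization:
\[
 (\Pi x)_{tj}=\sum_{j'\le t}P_{tj'}x_{tj'},\qquad
 (Ax)_{tj}=\frac1{M_{tj}}\sum_{i=j}^tP_{ij}x_{ij},\qquad
 \cN(x)=x-\log\Pi e^x .
\]
Let
\[
 \Phi(y)=\cN\bigl(\rho(y-\log Ae^y)\bigr),\qquad J=(I-\Pi)(I-A),\qquad T=\rho J.
\]

\begin{lemma}
\label{lem:map}
The errors satisfy $y^{(k+1)}=\Phi(y^{(k)})$. For all real arrays $y,y'$,
\[
 \|\Phi(y)-\Phi(y')\|\le4\|y-y'\|,\qquad \|\Phi(y)-Ty\|\le3\|y\|^2 .
\]
\end{lemma}

\subsection{Stability uniform in length}
\label{sec:stab}

\begin{definition}
The iteration is \emph{uniformly stable with rate} $\sigma\in(0,1)$ if there are
$\delta_0,C_0>0$, depending only on $\rho$ and $\sigma$, such that for every length, kernel
and start,
\[
 \|y^{(1)}\|\le\delta_0\quad\Longrightarrow\quad
 \|y^{(k+1)}\|\le C_0\,\sigma^k\,\|y^{(1)}\|\quad\text{for all }k\ge0 .
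\]
\end{definition}

Any iterate can serve as a start. Uniform stability thus protects every run from the moment
its error falls below $\delta_0$.

\begin{theorem}[Stability threshold]
\label{thm:threshold}
\leavevmode
\begin{enumerate}
\item[(i)] The iteration is uniformly stable with every rate $\sigma<1$ that exceeds
$\sqrt2\,\rho$, and with no rate below $\sqrt2\,\rho$. In particular, it is uniformly stable
with some rate if and only if $\rho<1/\sqrt2$.
\item[(ii)] Let $\rho>1/\sqrt2$. There is $c>0$ such that, for every $\eta>0$, some kernel
and start have $\|y^{(1)}\|\le\eta$ and $\Delta_t^{(k)}\ge c$ for some $t$ and $k$.
\end{enumerate}
\end{theorem}

The values $\rho=0.25$ and $\rho=0.5$ in the main experiments of~\cite{lian} are in the
stable range. The value $\rho=0.75$, used in its screening runs, is outside it.

\subsection{The factor \texorpdfstring{$\sqrt2$}{sqrt 2}}
\label{sec:root}

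Eigenvalues at a finite length do not reveal the threshold. The matrix $T$ is block
triangular, with one block per row. In the inner product weighted by that row, the block is
an orthogonal projection times a diagonal matrix with entries in $[0,\rho)$. Hence all
eigenvalues lie in $[0,\rho)$.

The growth comes from the coupling of rows. If $\Pi x=0$, then
\[
 Jx=(x-Ax)+\Pi Ax .
\]
Within one column, the fluctuation $x-Ax$ and the mean $Ax$ share the energy of $x$:
\begin{equation}
 A\bigl((x-Ax)^2\bigr)+(Ax)^2\le A(x^2).
 \label{eq:hardy}
\end{equation}
The row average then adds the mean of one column to the fluctuation of another. These
contributions can be aligned, and $a+b$ can be as large as $\sqrt2\sqrt{a^2+b^2}$. No larger
factor can be sustained.

\begin{proposition}[Growth of the linearization]
\label{prop:growth}
For every kernel and $k\ge1$, $\|T^k\|\le7\sqrt k\,(\sqrt2\,\rho)^k$.
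\end{proposition}

The factor is approached on trees. A \emph{weighted array} is a finite or countable set of
entries, partitioned into finite rows and also into finite ordered columns, with positive
weights that sum to one in each row. The maps $\Pi,A,\cN,\Phi,J,T$ are defined as before on
its bounded functions.

Fix positive integers $b_0,\dots,b_{N-1}$ and an integer $Q>b=\sum_lb_l$. The associated
\emph{tree} is the infinite weighted array generated from one root column as follows.
\begin{itemize}
\item Each column $u$ has $N$ child rows $(u,0),\dots,(u,N-1)$.
\item Row $(u,l)$ has one entry of weight $p_l=b_l/Q$ in column $u$. It has $Q-b_l$ further
entries of weight $1/Q$, each in its own new column.
\item A column lists its entries in its child rows in order. Unless it is the root, it ends
with its entry in the row that created it.
\end{itemize}

\begin{proposition}[Eigenfunctions on trees]
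\label{prop:tree}
Let $\nu=1+re^{\ii\varphi}$ with $0<r<1-\cos\varphi$. There are trees on which $J$ has an
eigenvalue arbitrarily close to $\nu$, with a bounded complex eigenfunction $\psi$ such that
$\Pi\psi=0$ and $\psi(o)=1$ at some entry $o$ of the root column.
\end{proposition}

These values $\nu$ fill the interior of a cardioid. On its boundary
$|\nu|^2=2-\cos^2\varphi$, so the largest modulus is $\sqrt2$, at $\nu=1\pm\ii$. The
fastest-growing errors therefore oscillate with a period of about eight iterations.

\begin{remark}[Averaging the updates]
\label{rem:avg}
One might move $\log v$ only a fraction $\omega\in(0,1]$ of the way toward its update. This
replaces the eigenvalue $\rho\nu$ by $1-\omega+\omega\rho\nu$. The real part of $\nu$
approaches $5/4$ at $\cos\varphi=1/2$. For $\rho>4/5$, no fixed $\omega$ gives uniform
stability.
\end{remark}

\section{Global convergence and iteration counts}
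\label{sec:global}

We now drop the assumption of a small initial error. Proofs are in
Appendix~\ref{app:global}.

\subsection{Entropy contraction}

A tree concentrates small errors from many early rows on a few late ones. The total error
never grows.

\begin{theorem}[Entropy contraction]
\label{thm:entropy}
For every $\rho\in(0,1)$, every kernel and start, and all $k\ge1$ and $t\le n$,
\[
 \sum_{i\le t}D_i^{(k+1)}\le\rho\sum_{i\le t}D_i^{(k)} .
\]
\end{theorem}

The iteration sees a column only through the ratios $P^{(k)}_{tj}/M^{(k)}_{tj}$. These are
its hazard rates when it is read backward in time. The chain rule for relative entropy
controls their error, and the damping supplies the factor $\rho$.

\subsection{Accuracy in every row}

\begin{theorem}[Convergence from softmax]
\label{thm:upper}
From the softmax start, for every $\rho\in(0,1)$, $k\ge2$ and $t\le n$,
\[
 \text{(i)}\ \ \frac1t\sum_{i\le t}D_i^{(k)}\le CR\rho^k,\qquad
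 \text{(ii)}\ \ \Delta_t^{(k)}\le e^{CR}\rho^{(1-\rho)k/4},\qquad
 \text{(iii)}\ \ \|y^{(k)}\|\le CR(3\rho)^k .
\]
\end{theorem}

Since $R\le1+B$, part (ii) gives an iteration count for bounded scores that holds at all
lengths. Since $R\le1+\log n$, part (i) shows that $O(\log\log n)$ iterations make the mean
row error small for arbitrary scores. The mean row thus needs $O(1+\log R)$ iterations, while
the bound for the worst row is $O(R)$. Above the threshold, this gap is real.

\begin{theorem}[Slow convergence from softmax]
\label{thm:lower}
Let $\rho>1/\sqrt2$. For every $k\ge1$ there is a kernel with $B\le Ck$ and $n\le e^{Ck}$
for which the softmax start gives $\max_t\Delta_t^{(k+1)}\ge c$.
\end{theorem}

\subsection{A contracting iteration}

The slowdown can be avoided without changing the fixed point. For $w\ge0$ and $x>0$, define
\begin{equation}
 f(w,x)=\mu^{1+\gamma}-w,\qquad\text{where }\mu>w^{1-\rho}\text{ solves }
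 \mu^\gamma\bigl(\mu-w^{1-\rho}\bigr)=x .
 \label{eq:f}
\end{equation}
By~\eqref{eq:fp}, row $t$ increases $M^{1+\gamma}$ in column $j$ by exactly
$f(M_{t-1,j}^{1+\gamma},\lambda_tK_{tj})$. The function $f$ is homogeneous of degree one, so
it reduces to a fixed function of one variable. For $\rho=1/2$ it is
$f(w,x)=x+\frac12(\sqrt{w^2+4wx}-w)$.

Let $W^{(1)}$ be the prefix mass of softmax. With the convention $W^{(k)}_{j-1,j}=0$, set
\begin{equation}
 \widetilde P^{(k)}_{tj}=\widetilde\lambda^{(k)}_tK_{tj}\bigl(W^{(k)}_{tj}\bigr)^{-\rho},
 \qquad
 W^{(k+1)}_{tj}=\sum_{i=j}^tf\bigl(W^{(k)}_{i-1,j},\,\widetilde\lambda^{(k)}_iK_{ij}\bigr),
 \label{eq:new}
\end{equation}
where $\widetilde\lambda^{(k)}_t$ normalizes row $t$. Like~\eqref{eq:iter}, a step consists of
entrywise operations, one sum per row and one prefix sum per column. No row depends on a
later one.

\begin{theorem}[Global contraction]
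\label{thm:repair}
For every $\rho\in(0,1)$ and every kernel, each step of~\eqref{eq:new} multiplies
$\|\log(W^{(k)}/M^{1+\gamma})\|$ by at most $(1+\rho)/2$. Consequently,
\[
 \bigl\|\log(\widetilde P^{(k)}/P)\bigr\|\le CR\Bigl(\frac{1+\rho}2\Bigr)^k .
\]
\end{theorem}

\begin{table}[ht]
\centering
\caption{Worst-case number of iterations from softmax after which the error stays below a
small fixed tolerance, as $R=1+\min\{B,\log n\}$ grows.}
\begin{tabular}{llll}
\toprule
Iteration & Error & Range & Count\\
\midrule
\eqref{eq:iter} & mean row & $\rho<1$ & $O(\log R)$\\
\eqref{eq:iter} & every entry & $\rho<1/3$ & $O(\log R)$\\
\eqref{eq:iter} & worst row & $\rho<1$ & $O(R)$\\
\eqref{eq:iter} & worst row & $1/\sqrt2<\rho<1$ & $\Theta(R)$\\
\eqref{eq:new} & every entry & $\rho<1$ & $O(\log R)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}

\paragraph{Causal balancing.}
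The operator and Lemma~\ref{lem:lian} are due to Lian~\cite{lian}, who credits the prefix
masses to Foss. Lian also shows that a single row contracts by $\rho$ when the earlier rows
are frozen. Theorem~\ref{thm:threshold} gives the rate when they move. Our
Lemma~\ref{lem:envelope} extends the normalizer estimates of that paper from the fixed point
to all iterates. Tay et al.~\cite{tay} use masked balancing to sort blocks.
Forde~\cite{forde} runs a few prefix sweeps within chunks. That update resembles
\eqref{eq:new} with $f(w,x)$ replaced by $x$, and its fixed point differs from~\eqref{eq:fp}.

\paragraph{Unbalanced Sinkhorn and parallel iterations.}
Chizat et al.~\cite{chizat} obtain a rate independent of the cost from order preservation
and the Thompson metric. The update~\eqref{eq:iter} does not preserve order. We designed
\eqref{eq:new} to restore this property, so that their type of argument applies.
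Jacobi and Newton methods for evaluating general recursions in parallel are studied
in~\cite{song,gonzalez}. The gap between finite and infinite spectra is a familiar feature
of nonnormal iterations~\cite{trefethen}, including waveform relaxation~\cite{lumsdaine}.

\paragraph{Tools.}
Inequality~\eqref{eq:hardy} is a weighted form of a classical bound for the Ces\`aro
operator~\cite{bhs}. The link between such identities, hazard rates and information is
developed by Efron and Johnstone~\cite{efron}. The summation in the proof of
Proposition~\ref{prop:growth} is modeled on the odometer of the divisible
sandpile~\cite{levine}. Lemma~\ref{lem:nonlinear} follows the standard passage from linear
to nonlinear instability~\cite[Section 5.1]{henry}.

\section{Discussion and conclusion}

Prefix masses raise the worst-case local rate of unbalanced Sinkhorn from $\rho$ to
$\sqrt2\,\rho$. The rate $\rho$ survives in total relative entropy, and this gives an
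iteration bound independent of length for bounded scores. The instability belongs to the
particular update: iteration~\eqref{eq:new} computes the same attention and contracts for
every $\rho<1$.

\paragraph{Limitations.}
The threshold is exact for uniform local stability. For the worst row from the softmax
start, we have not determined whether the count $O(R)$ can be improved when
$1/3\le\rho\le1/\sqrt2$. At $\rho=1/\sqrt2$ we exclude a uniform geometric rate, but do not
decide whether Theorem~\ref{thm:threshold}(ii) holds. Our unstable kernels are finely tuned,
and we impose no bound on the head dimension. We report no experiments, and in particular no
timing of~\eqref{eq:new}.

\appendix

\section{Proofs for Section~\ref{sec:threshold}}
\label{app:threshold}

\paragraph{Structure.}
We prove the estimates of Lemma~\ref{lem:map} and Proposition~\ref{prop:growth} for every
weighted array, so they also hold on trees. We then construct the eigenfunctions, follow
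their nonlinear evolution, and transfer it to finite kernels.

\paragraph{Elementary facts.}
Let $\mathbb E$ be an average with respect to a probability vector. The map
$x\mapsto\log\mathbb Ee^x$ is $1$-Lipschitz in the supremum norm, so $\cN$ is $2$-Lipschitz.
Hoeffding's lemma gives
\begin{equation}
 0\le\log\mathbb Ee^x-\mathbb Ex\le\tfrac12\|x\|^2 .
 \label{eq:hoeffding}
\end{equation}

\subsection{The error map and its linearization}

\begin{proof}[Proof of Lemma~\ref{lem:map}]
Up to a factor in each row, $v^{(k)}$ equals $P^{(k)}/K$. Hence
\begin{equation}
 P^{(k+1)}=\rownorm\Bigl(K^{1-\rho}\bigl(P^{(k)}/M^{(k)}\bigr)^\rho\Bigr).
 \label{eq:hazard}
\end{equation}
By~\eqref{eq:fp}, $K^{1-\rho}$ equals $P(M/P)^\rho$ up to a factor in each row. Therefore
\begin{equation}
 P^{(k+1)}=\rownorm(PH^\rho),\qquad
 H=\frac{P^{(k)}/M^{(k)}}{P/M}=\frac{e^{y^{(k)}}}{Ae^{y^{(k)}}},
 \label{eq:H}
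\end{equation}
which says that $y^{(k+1)}=\Phi(y^{(k)})$.

The map $y\mapsto a=y-\log Ae^y$ is $2$-Lipschitz, so $\Phi$ is $4$-Lipschitz.
By~\eqref{eq:hoeffding}, $a=(I-A)y-g_1$ with $0\le g_1\le\|y\|^2/2$, and
$\Phi(y)=\rho(I-\Pi)a-g_2$ with $0\le g_2\le2\|y\|^2$. Thus
$\Phi(y)-Ty=-\rho(I-\Pi)g_1-g_2$ has norm at most $3\|y\|^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
We first prove~\eqref{eq:hardy}. In one column, write $P_i$, $M_i$ and $m_i=(Ax)_i$ for the
weights, prefix masses and prefix means. The quantity $\sum_{l\le i}P_lx_l^2-M_im_i^2$
vanishes at the first entry, as does $x_i-m_i$. At each later entry it increases by
\[
 \frac{P_iM_{i-1}}{M_i}(x_i-m_{i-1})^2=\frac{P_iM_i}{M_{i-1}}(x_i-m_i)^2\ge P_i(x_i-m_i)^2 .
\]
Summing and dividing by the prefix mass gives~\eqref{eq:hardy}.

In the rest of this proof, subscripts count iterations. Let $\Pi x_0=0$ and $\|x_0\|\le1$,
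and put $x_l=J^lx_0$ and $m_l=Ax_l$. Then $\Pi x_l=0$ and
\begin{equation}
 x_{l+1}=(x_l-m_l)+\Pi m_l .
 \label{eq:lin}
\end{equation}
Use $(a+b)^2\le2a^2+2b^2$, Jensen's inequality for $\Pi$, and~\eqref{eq:hardy}:
\[
 A(x_{l+1}^2)\le2\bigl[A(x_l^2)-m_l^2+A\Pi(m_l^2)\bigr].
\]
Define $F_l=2^{-l}A(x_l^2)$, $w_l=2^{-l}m_l^2$ and $G_l=\sum_{i<l}w_i$. Then
$F_{l+1}\le F_l-w_l+A\Pi w_l$ and $F_0\le1$. Summing gives $F_l\le1-G_l+A\Pi G_l$.
Since $w_l\le F_l$,
\[
 G_{l+1}\le G_l+F_l\le1+A\Pi G_l .
\]
The operator $A\Pi$ is an average and $G_0=0$, so $G_l\le l$. By the Cauchy--Schwarz
inequality, $\sum_{i<l}|m_i|\le\sqrt l\,2^{l/2}$ at every entry. Summing~\eqref{eq:lin},
\[
 \|x_l\|=\Bigl\|x_0-(I-\Pi)\sum_{i<l}m_i\Bigr\|\le1+2\sqrt l\,2^{l/2}.
\]
Finally, $\Pi J=0$ and $\|J\|\le4$. Hence
$\|J^k\|\le(4+8\sqrt{k-1})\,2^{(k-1)/2}\le\sqrt{40k}\,2^{k/2}$.
\end{proof}

\subsection{Growth on trees}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
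\emph{One column.} Put $\tau=(1-e^{-\ii\varphi})/r-1$, so that $\re\tau>0$. Choose a small
rational $h>0$ such that $q=1-h\tau$ satisfies $0<|q|<1$. Choose $N\ge2$ with
$|\nu||q|^{N-1}\le1$. Let $b_0,\dots,b_{N-1}$ be positive integers whose partial sums are
proportional to $(1+h)^l$, and let $A_0$ be the prefix average on $\mathbb C^N$ with these
weights. Define
\[
 m_l=q^{N-1-l},\qquad \xi_0=m_0,\qquad \xi_l=(1+\tau)m_l\quad(l\ge1).
\]
Since $m_{l-1}+h\xi_l=(1+h)m_l$, we have $A_0\xi=m$. Let $\zeta=(\nu-1)\xi+m$. Then
$\zeta_0=\nu m_0$ and $\zeta_l=e^{\ii\varphi}m_l$ for $l\ge1$, so $|\zeta_l|\le1$ for all
$l$. As $m_{N-1}=1$, the linear map
\[
 J_0x=x-A_0x+(A_0x)_{N-1}\,\zeta
\]
satisfies $J_0\xi=\nu\xi$.

\emph{The tree.} Give the root the label $\chi=1$, and give each column created by row
$(u,l)$ the label $\zeta_l\chi(u)$. All labels have modulus at most one. For
$x\in\mathbb C^N$, define $\widehat x$ in row $(u,l)$ to be $\chi(u)x_l$ at the entry in
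column $u$, and $-\chi(u)p_lx_l/(1-p_l)$ at the other entries. This function is bounded and
$\Pi\widehat x=0$. At these two kinds of entry, $A\widehat x$ equals, respectively,
\[
 \chi(u)(A_0x)_l\qquad\text{and}\qquad
 \frac{\chi(u)}{b+1}\Bigl(b\,\zeta_l(A_0x)_{N-1}-\frac{p_lx_l}{1-p_l}\Bigr).
\]
The function $J\widehat x=\widehat x-A\widehat x+\Pi A\widehat x$ has zero row averages and
is constant on the entries of the second kind in each row. Hence
$J\widehat x=\widehat{J_1x}$, where
\[
 (J_1x)_l=x_l-(1-p_l)(A_0x)_l+\frac{(1-p_l)b}{b+1}\,\zeta_l(A_0x)_{N-1}-\frac{p_lx_l}{b+1}.
\]
Multiply all $b_l$ by a large integer, which leaves $A_0$ unchanged, and then take $Q$ large.
This brings $J_1$ arbitrarily close to $J_0$. The dimension $N$ is fixed, so $J_1$ has an
eigenvalue arbitrarily close to $\nu$. Scale an eigenvector $x$ to have a coordinate equal to
one, and take $\psi=\widehat x$.
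\end{proof}

Take $\nu=1+\ii r$ with $r$ close to one. We obtain a tree with $T\psi=\theta\psi$ and
$|\theta|$ as close to $\sqrt2\,\rho$ as we wish. Let $p$ be the weight of the entry $o$.
For $\delta>0$ and $k\ge1$, define on this tree
\begin{equation}
 x=\delta\re(\theta^{-k}\psi),\qquad \bar y_0=\cN(x),\qquad \bar y_{l+1}=\Phi(\bar y_l).
 \label{eq:seed}
\end{equation}
Then $\Pi x=0$ and $(T^kx)(o)=\delta$.

\begin{lemma}
\label{lem:nonlinear}
For fixed $k$, $\bar y_k(o)=\delta+O(\delta^2)$ as $\delta\to0$. If
$|\theta|^2>\sqrt2\,\rho>1$, there is $\delta>0$, independent of $k$, such that
$\|x\|\le1$ and $\bar y_k(o)\ge\delta/2$.
\end{lemma}
\begin{proof}
The first claim follows from~\eqref{eq:hoeffding} and Lemma~\ref{lem:map}. For the second,
$\Gamma=\sum_{j\ge0}\|T^j\||\theta|^{-2j}$ is finite by Proposition~\ref{prop:growth}. Put
$\delta=1/(24\Gamma\|\psi\|^2)$ and $s_l=\delta\|\psi\||\theta|^{l-k}$. Then $s_l$ is
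increasing, and $\|T^lx\|\le s_l\le1$ for $l\le k$. We have
\[
 \bar y_l-T^lx=\sum_{i=0}^lT^{l-i}g_i,\qquad
 g_0=\bar y_0-x,\qquad g_i=\Phi(\bar y_{i-1})-T\bar y_{i-1}\quad(i\ge1).
\]
Let $l\le k$ and suppose that $\|\bar y_i\|\le2s_i$ for $i<l$. By~\eqref{eq:hoeffding} and
Lemma~\ref{lem:map}, $\|g_i\|\le12s_i^2$ for $i\le l$. Thus
\[
 \|\bar y_l-T^lx\|\le12\Gamma s_l^2\le\frac{s_l}{2\|\psi\|}.
\]
Since $\|\psi\|\ge1$, this gives $\|\bar y_l\|\le2s_l$ and continues the induction. At $l=k$
the right side is $\delta/2$.
\end{proof}

\subsection{Embedding a tree under the causal mask}
\label{app:embed}

Give the root level zero. A row $(u,l)$ has the level of $u$, and the columns it creates have
the next level. Keep the rows of level at most $k$, with their entries. Given positive
integers $r_u$, split each remaining column $u$ into $r_u$ identical keys, dividing its
weights equally among them.

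Place these keys at positions $2,\dots,n_0$, and let rows $1,\dots,n_0$ put all their mass on
key $1$. Place the kept rows at positions $n_0+1,\dots,n$ in order of decreasing level, with
$(u,l)$ before $(u,l+1)$. This respects the order of every column. The result is a
lower-triangular stochastic matrix $P^0$, which we regard as a weighted array on its
support $E$.

Copy a function on the tree to $E$ by giving all copies of an entry the same value and
giving key $1$ the value zero. Splitting columns does not change its averages. Moreover,
$\Phi(y)$ in a row of level $d$ depends only on the rows of levels $d$ and $d+1$. By
induction, $l$ steps of the error map of $P^0$, started from $\cN(x)$, agree with $\bar y_l$
on all levels up to $k-l$. In particular,
\begin{equation}
 \text{after $k$ steps, every copy of $o$ has error }\bar y_k(o).
 \label{eq:cone}
\end{equation}
To obtain finite scores, take $0<\epsilon\le1/2$ and set
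\begin{equation}
 P^\epsilon_{tj}=(1-\epsilon)P^0_{tj}+\epsilon/t,\qquad
 K^\epsilon=P^\epsilon(M^\epsilon)^\gamma,
 \label{eq:fill}
\end{equation}
where $M^\epsilon$ is the prefix mass of $P^\epsilon$. The kernel $K^\epsilon$ has fixed
point $P^\epsilon$.

\subsection{Proof of Theorem~\ref{thm:threshold}}

\begin{proof}
\emph{Stability.} Let $\sqrt2\,\rho<\sigma_1<\sigma<1$. Proposition~\ref{prop:growth} gives
$\|T^l\|\le C_1\sigma_1^l$, with $C_1$ independent of the kernel and length. The norm
$|y|_*=\sup_{l\ge0}\sigma_1^{-l}\|T^ly\|$ satisfies $\|y\|\le|y|_*\le C_1\|y\|$ and
$|Ty|_*\le\sigma_1|y|_*$. By Lemma~\ref{lem:map},
\[
 |\Phi(y)|_*\le\bigl(\sigma_1+3C_1|y|_*\bigr)|y|_* .
\]
This proves uniform stability with $C_0=C_1$ and $\delta_0=(\sigma-\sigma_1)/(3C_1^2)$.

\emph{Transfer to finite kernels.} Take $x$ from~\eqref{eq:seed} and embed the tree with all
$r_u=1$. Extend $x$ by zero outside $E$. For the kernel $K^\epsilon$, use the start
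$v^{(1)}=(M^\epsilon)^{-\gamma}e^x$. Then $y^{(1)}=\cN(x)$, so
\begin{equation}
 \|y^{(1)}\|\le2\delta\|\psi\||\theta|^{-k}.
 \label{eq:small}
\end{equation}
By Lemma~\ref{lem:map}, the first $k+1$ errors are bounded uniformly in $\epsilon$. In each
average taken at an entry of $E$, the weights converge to those of $P^0$ as $\epsilon\to0$.
Induction over the steps and~\eqref{eq:cone} give
\begin{equation}
 y^{(k+1)}(o)\to\bar y_k(o),\qquad P^\epsilon(o)\to p\qquad(\epsilon\to0).
 \label{eq:limit}
\end{equation}

\emph{Sharpness.} Suppose that the iteration is uniformly stable with rate
$\sigma<\sqrt2\,\rho$. Choose a tree with $|\theta|>\sigma$. For fixed $k$ and small
$\delta$, \eqref{eq:small} and~\eqref{eq:limit} give
$\bar y_k(o)\le2C_0\delta\|\psi\|(\sigma/|\theta|)^k$. Divide by $\delta$ and let
$\delta\to0$. Lemma~\ref{lem:nonlinear} yields $1\le2C_0\|\psi\|(\sigma/|\theta|)^k$, which
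fails for large $k$. This proves (i).

\emph{Amplification.} If $\rho>1/\sqrt2$, choose a tree with $|\theta|^2>\sqrt2\,\rho$, and
take $\delta$ from Lemma~\ref{lem:nonlinear}. The bound~\eqref{eq:small} is below $\eta$ for
large $k$. For this $k$ and small $\epsilon$, \eqref{eq:limit} shows that the row containing
$o$ has $\Delta^{(k+1)}_t\ge p\delta/4$. This proves (ii).
\end{proof}

For Remark~\ref{rem:avg}, the error map is
$\cN\bigl((1-\omega)y+\omega\rho(y-\log Ae^y)\bigr)$. It has the same locality and Lipschitz
bound as $\Phi$. Its linearization acts on the kernel of $\Pi$ as $(1-\omega)I+\omega T$,
with a quadratic remainder by~\eqref{eq:hoeffding}. When $\rho>4/5$,
Proposition~\ref{prop:tree} gives an eigenvalue with real part above one, and the sharpness
argument applies to every $\sigma<1$.

\section{Proofs for Section~\ref{sec:global}}
\label{app:global}

\paragraph{Structure.}
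Theorem~\ref{thm:entropy} follows from one inequality for rows and one for columns. An
envelope for the scalings then turns average accuracy into accuracy in each row.
Theorem~\ref{thm:lower} uses the trees of Appendix~\ref{app:threshold}.
Theorem~\ref{thm:repair} needs only an initial bound and the properties of $f$.

\subsection{Proof of Theorem~\ref{thm:entropy}}

\begin{proof}
Let $\phi(s)=s-1-\log s$, and let $H$ be as in~\eqref{eq:H}.

\emph{Rows.} Using $\log s\le s-1$ and then $s^\rho-1\le\rho(s-1)$,
\begin{equation}
 D_i^{(k+1)}=\log\sum_jP_{ij}H_{ij}^\rho-\rho\sum_jP_{ij}\log H_{ij}
 \le\rho\sum_jP_{ij}\phi(H_{ij}).
 \label{eq:rowkl}
\end{equation}

\emph{Columns.} Fix $j$ and drop it from the notation. Write $P',M'$ for $P^{(k)},M^{(k)}$,
and define
\[
 L_i=\sum_{l=j}^iP_l\log\frac{P_l}{P'_l}-M_i\log\frac{M_i}{M'_i}.
\]
On the diagonal, $L_j=0$ and $H_j=1$. For $i>j$, use $M_i=M_{i-1}+P_i$ and
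$\log s\ge1-1/s$:
\begin{align*}
 L_i-L_{i-1}
 &=-P_i\log H_i+M_{i-1}\log\frac{M_{i-1}M'_i}{M_iM'_{i-1}}\\
 &\ge-P_i\log H_i+M_{i-1}-M_i\Bigl(1-\frac{P'_i}{M'_i}\Bigr)=P_i\phi(H_i).
\end{align*}
Summing over $i\le t$ and then over the columns gives
\[
 \sum_{j\le i\le t}P_{ij}\phi(H_{ij})
 \le\sum_{i\le t}D_i^{(k)}-\sum_jM_{tj}\log\frac{M_{tj}}{M^{(k)}_{tj}} .
\]
The last sum is nonnegative, since both vectors of masses have total $t$. Combine this
with~\eqref{eq:rowkl}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Throughout this subsection we use the softmax start. Put
\[
 v=M^{-\gamma},\qquad z^{(k)}=\log(v^{(k)}/v),\qquad m^{(k)}=\log(M^{(k)}/M).
\]
Then
\begin{equation}
 y^{(k)}=\cN(z^{(k)}),\qquad m^{(k)}=\log Ae^{y^{(k)}},\qquad
 z^{(k+1)}=\rho\bigl(z^{(k)}-m^{(k)}\bigr).
 \label{eq:z}
\end{equation}
Write $s_{tj}=(t-j+1)/t$. Comparison with an integral gives
\begin{equation}
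 \frac1t\sum_{j:\,s_{tj}\le\vartheta}s_{tj}^{-\rho}\le(1+\gamma)\vartheta^{1-\rho}
 \qquad(0<\vartheta\le1).
 \label{eq:ends}
\end{equation}

\begin{lemma}
\label{lem:envelope}
Let $V=((1+\gamma)e^{2B})^\gamma$. Then $v^{(k)}_{tj}\le Vs_{tj}^{-\rho}$ for all $k$, and
$v_{tj}\le Vs_{tj}^{-\rho}$.
\end{lemma}
\begin{proof}
By induction in~\eqref{eq:iter}, $v^{(k)}_{tj}$ is nonincreasing in $t$. The bound holds for
$k=1$. If it holds for $k$, then $\sum_jv^{(k)}_{ij}\le(1+\gamma)Vi$ by~\eqref{eq:ends}. Hence
\[
 M^{(k)}_{tj}\ge\sum_{i=j}^t\frac{v^{(k)}_{ij}}{(1+\gamma)e^{2B}Vi}
 \ge V^{-1/\rho}s_{tj}\,v^{(k)}_{tj},
\]
which gives the bound for $k+1$. Lemma~\ref{lem:lian} gives $m^{(k)}\to0$, so
$v^{(k)}\to v$ by~\eqref{eq:z}.
\end{proof}

\begin{lemma}
\label{lem:initial}
$\|\log(M^{(1)}/M^{1+\gamma})\|\le CR$. Consequently, $\|z^{(2)}\|\le CR$ and
$\|y^{(2)}\|\le CR$.
\end{lemma}
\begin{proof}
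Consider
\[
 a_t=\lambda_t\sum_jK_{tj}=\sum_jP_{tj}M_{tj}^\gamma=\frac{\sum_jK_{tj}}{\sum_jK_{tj}v_{tj}} .
\]
Since $P_{tj}\le M_{tj}\le t$ and $\sum_jP_{tj}^{1+\gamma}\ge t^{-\gamma}$, we have
$|\log a_t|\le\gamma\log n$. Also $t\le\sum_jv_{tj}\le(1+\gamma)Vt$, by Jensen's inequality
and Lemma~\ref{lem:envelope}. This gives $|\log a_t|\le C(1+B)$, and so $|\log a_t|\le CR$.
Now $M^{(1)}_{tj}=\sum_{i=j}^t\lambda_iK_{ij}/a_i$, and Lemma~\ref{lem:lian} proves the first
claim. The others follow from $z^{(2)}=-\rho\log(M^{(1)}/M^{1+\gamma})$ and~\eqref{eq:z}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $D_i^{(2)}\le\|y^{(2)}\|\le CR$, Theorem~\ref{thm:entropy} gives (i).
By~\eqref{eq:z}, $\|m^{(k)}\|\le\|y^{(k)}\|\le2\|z^{(k)}\|$. Hence
$\|z^{(k+1)}\|\le3\rho\|z^{(k)}\|$, which gives (iii).

For (ii), part (i) and Pinsker's inequality give $\Delta_t^{(k)}\le(CRn\rho^k)^{1/2}$. This
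suffices when $\log n\le B$. Assume from now on that $R=1+B$, and fix $t$.

\emph{The scalings are accurate on average.} Consider the probability vectors
$\pi_j=M_{tj}/t$ and $\pi'_j=M^{(k)}_{tj}/t$. By the log-sum inequality and (i), their
relative entropy $\mathcal D=-\sum_j\pi_jm^{(k)}_{tj}$ is at most $CR\rho^k$. Since
$|m|\le-m+2(e^m-1)_+$,
\[
 \sum_j\pi_j|m^{(k)}_{tj}|\le\mathcal D+\sum_j|\pi'_j-\pi_j|
 \le\mathcal D+\sqrt{2\mathcal D}\le CR\rho^{k/2}.
\]
Insert this in~\eqref{eq:z}, starting from Lemma~\ref{lem:initial}. As $\rho<\sqrt\rho$, we
obtain
\begin{equation}
 \sum_j\pi_j|z^{(k)}_{tj}|\le CR\rho^{k/2}\qquad(k\ge2).
 \label{eq:zavg}
\end{equation}

\emph{The row is accurate.} Normalizing two positive vectors $a,a'$ leaves an $\ell^1$
distance of at most $2\|a-a'\|_1/\|a\|_1$. Together with $\sum_jv_{tj}\ge t$ and
Lemma~\ref{lem:envelope}, this gives
\[
 \Delta_t^{(k)}\le\frac{2e^{2B}}t\sum_j|v^{(k)}_{tj}-v_{tj}|
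 \le\frac{2e^{2B}V}t\sum_js_{tj}^{-\rho}\min\bigl\{1,|z^{(k)}_{tj}|\bigr\}.
\]
Use~\eqref{eq:ends} for the keys with $s_{tj}\le\vartheta$. For the other keys, the envelope
for $v=M^{-\gamma}$ gives
$s_{tj}^{-\rho}\le\vartheta^{-1}s_{tj}^{1-\rho}\le\vartheta^{-1}V^{1/\gamma}M_{tj}$, so
\eqref{eq:zavg} applies. Thus
\[
 \Delta_t^{(k)}\le e^{CR}\bigl(\vartheta^{1-\rho}+\vartheta^{-1}\rho^{k/2}\bigr).
\]
Take $\vartheta=\rho^{k/4}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Strategy.} The error of softmax is $\cN(\gamma\log M)$. Splitting a column into
identical keys changes its prefix mass but leaves the error dynamics unchanged. On a tree,
the multiplicities can therefore encode any initial error.

\begin{proof}
Fix a tree with $|\theta|^2>\sqrt2\,\rho$, and take $\delta$ from Lemma~\ref{lem:nonlinear}.
These choices depend only on $\rho$. Given $k$, let $x$ be as in~\eqref{eq:seed}.

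\emph{Step 1: the multiplicities.} For an entry $\alpha$ of the truncated tree, let
$u(\alpha)$ be its column and $\bar M_\alpha\in[1/Q,1]$ its prefix mass before splitting.
Choose positive reals $\hat r_u$, equal to one at the root, such that
\[
 \gamma\log\bigl(\bar M_\alpha/\hat r_{u(\alpha)}\bigr)-x(\alpha)
\]
is constant in each kept row. Every column other than the root is created by exactly one
row, so this determines $\hat r$ level by level. Each level changes $\log\hat r$ by at most
$\log Q+2/\gamma$. Hence $|\log\hat r_u|\le C_2k$ for a constant $C_2$. Put
\[
 \eta=\min\{1,\ \delta4^{-k}/(16\gamma)\},\qquad
 r_u=\bigl\lceil\eta^{-1}e^{C_2k}\hat r_u\bigr\rceil,
\]
and build $P^0$ as in Appendix~\ref{app:embed}. Its length is $n\le e^{Ck}$, and its nonzero
entries are at least $p_*=1/(Qn)$.

Run~\eqref{eq:hazard} on $E$ with $K^0=P^0(M^0)^\gamma$, starting from $\rownorm K^0$. The
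computation in~\eqref{eq:H} shows that its errors follow the error map of $P^0$. Rounding
changed each multiplicity by a factor in $[1,1+\eta]$. So the initial error
$\cN(\gamma\log M^0)$ is within $2\gamma\eta$ of $\cN(x)$. By Lemma~\ref{lem:map},
\eqref{eq:cone} and Lemma~\ref{lem:nonlinear}, after $k$ steps every copy of $o$ has error at
least
\begin{equation}
 \delta/2-2\gamma\eta4^k\ge3\delta/8 .
 \label{eq:sparse}
\end{equation}

\emph{Step 2: finite scores.} For $0\le\epsilon\le1/2$, let $X^\epsilon_l$ be the $l$th
iterate from softmax for the kernel~\eqref{eq:fill}, restricted to $E$ when $\epsilon=0$.
Let $Y^\epsilon_l$ be the array that is normalized to produce it. Thus
$Y_1^\epsilon=K^\epsilon$, and the later arrays are given by~\eqref{eq:hazard}.

On $E$ we have $K^\epsilon\ge(p_*/2)^{1+\gamma}$. The row sums of $Y_1^\epsilon$ are at most
$n^\gamma$. By H\"older's inequality, the later row sums are at most
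$\sum_j(P^\epsilon_{tj})^{1-\rho}(M^\epsilon_{tj})^\rho\le n$. Hence, on $E$,
\[
 Y^\epsilon_{l+1}\ge\frac{p_*}{2n}(X_l^\epsilon)^\rho,\qquad
 X^\epsilon_{l+1}\ge\frac{p_*}{2n^2}(X_l^\epsilon)^\rho .
\]
By induction, both $X_l^\epsilon$ and $Y_l^\epsilon$ are at least
$\beta=(p_*/(2n^2))^{1+\gamma}$ on $E$ for every $l$. Outside $E$, we have
$P^\epsilon\le\epsilon$. There $Y^\epsilon_l\le\epsilon^{1-\rho}n^\gamma$ and
$X^\epsilon_l\le\epsilon^{1-\rho}n^\gamma/\beta$.

Put $\kappa=\epsilon^{1-\rho}n^{1+\gamma}/\beta^2$ and assume that $\kappa\le1/2$. The
entries outside $E$ increase each row sum of $Y_l^\epsilon$ by a factor at most $1+\kappa$.
The same holds for the prefix mass of $X_l^\epsilon$ at each entry of $E$. On $E$, the ratios
$P^\epsilon/P^0$ and $M^\epsilon/M^0$ differ from one by at most $n\epsilon/p_*\le\kappa$.
So $|\log(K^\epsilon/K^0)|\le C\kappa$ there. It follows from~\eqref{eq:hazard} that
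$d_l=\max_E|\log(X_l^\epsilon/X_l^0)|$ satisfies
\[
 d_1\le C\kappa,\qquad d_{l+1}\le4d_l+C\kappa .
\]
After $k$ steps, the logarithmic errors of the two runs therefore differ on $E$ by at most
$C4^k\kappa$. Since $n\le e^{Ck}$ and $\beta\ge e^{-Ck}$, we can take $\epsilon=e^{-C_3k}$,
with $C_3$ a large constant, so that $\kappa\le1/2$ and this difference is at most
$\delta/8$. The scores then satisfy
$|\log K^\epsilon|\le(1+\gamma)\log(n/\epsilon)\le Ck$.

By~\eqref{eq:sparse}, each copy of $o$ has error at least $\delta/4$. These copies lie in one
row $t$ and have total fixed-point weight at least $p/2$. Hence
$\Delta_t^{(k+1)}\ge p\delta/8$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:repair}}

\begin{proof}
\emph{The increment.} In~\eqref{eq:f}, put $s=w^{1-\rho}/\mu\in[0,1)$. Then
$x=\mu^{1+\gamma}(1-s)$ and $f=\mu^{1+\gamma}(1-s^{1+\gamma})$. Differentiating at fixed $w$,
\[
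 \partial_xf=\frac1{1-\rho s},\qquad
 \frac{x\,\partial_xf}{f}=\frac{1-s}{(1-\rho s)(1-s^{1+\gamma})}.
\]
As $x$ increases, $s$ does not increase. So $f$ is increasing and concave in $x$, with
$f(w,0+)=0$, and $x\,\partial_xf\le f$. Homogeneity gives
$w\,\partial_wf=f-x\,\partial_xf\ge0$, so $f$ is also nondecreasing in $w$. Finally,
\[
 (1-\rho s)(1-s^{1+\gamma})\le(1-s)+(1-\rho)(1-s^{1+\gamma})\le2(1-s),
\]
and therefore $x\,\partial_xf\ge f/2$.

\emph{Contraction.} The array $W=M^{1+\gamma}$ is a fixed point of~\eqref{eq:new}, with
normalizers $\lambda_t$. Let $d=\|\log(W^{(k)}/W)\|$. Then
$|\log(\widetilde\lambda_t^{(k)}/\lambda_t)|\le\rho d$. By homogeneity and
$x\,\partial_xf\ge f/2$,
\begin{align*}
 f(e^dw,e^{\rho d}x)&=e^df(w,e^{-(1-\rho)d}x)\le e^{(1+\rho)d/2}f(w,x),\\
 f(e^{-d}w,e^{-\rho d}x)&=e^{-d}f(w,e^{(1-\rho)d}x)\ge e^{-(1+\rho)d/2}f(w,x).
\end{align*}
By monotonicity, each summand in~\eqref{eq:new} is within a factor $e^{\pm(1+\rho)d/2}$ of
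its value at the fixed point. The same holds for the prefix sums, which proves the
contraction. Moreover, $\|\log(\widetilde P^{(k)}/P)\|\le2\rho d$, and
Lemma~\ref{lem:initial} bounds the initial value of $d$ by $CR$.
\end{proof}

\end{document}
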